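\documentclass[a4paper,11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{natbib}
\usepackage[ruled,vlined]{algorithm2e}
\SetArgSty{textrm}
\SetAlgorithmName{Mechanism}{Mechanism}{List of Mechanisms}
\usepackage[breaklinks=true,hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\SW}{\mathrm{SW}}

\title{\bf Constant Distortion for Obnoxious Distributed Voting \\ with Full Information or Known Alternative Locations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\allowdisplaybreaks

\maketitle

\begin{abstract}
In obnoxious distributed voting, each of $k$ groups of agents in a metric space nominates one of $m$ alternatives, and one of the nominees is then elected, with the aim of maximizing its total distance from the agents. For deterministic mechanisms in general metrics, the best known distortion bounds are $2\min\{m,k\}-1$ with full information and $4\min\{m,k\}-1$ with ordinal information (Voudouris, 2025). We replace the first bound by the constant $9$, in the same model, by allowing a group to nominate an alternative that is not its best one. We also raise the lower bound for arbitrary deterministic full-information mechanisms from $3$ to $2+\sqrt5$, in the limit of large $m$ and $k$. If, in addition, the distances between the alternatives are known in both steps, we achieve distortion $4$ with full information and $7$ with ordinal information. The bound of $7$ is best possible, and shows that a previously stated linear lower bound does not hold under this assumption.
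\end{abstract}

\section{Introduction} \label{sec:intro}
The distortion of a voting mechanism measures how much welfare it can lose by deciding on the basis of partial information~\citep{PR06,survey}. One cause of such losses is that agents report rankings instead of numbers. Another is that elections are often held in districts, each of which passes on only the name of a single alternative. The second cause appears to be especially harmful when the alternatives are {\em obnoxious}, as when several towns have to agree on the site of a landfill. Neighboring towns may nominate many different remote sites, and nothing in these nominations reveals that the towns are all close to a site nominated by someone else.

\citet{V25} formalized this problem and proved that, when every group knows the distances of its members from the alternatives, the distortion can be bounded by $2\min\{m,k\}-1$, where $m$ is the number of alternatives and $k$ the number of groups. He also proved that this is optimal among {\em group-unanimous} mechanisms, in which a group of co-located agents always nominates its farthest alternative. Without this restriction, the best known lower bound is $3$. This leaves open whether the distortion really has to grow with the size of the election. We show that it does not: by sacrificing a constant fraction of their own welfare, the groups can make their nominations informative enough to guarantee constant distortion in every metric space.

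\subsection{Our Model}
We work in the model of \citet{V25}. An instance consists of a set $N$ of $n$ {\em agents}, a set $A$ of $m$ {\em alternatives}, a metric $d$ on $N\cup A$ (distinct points may be co-located), and a partition $G$ of $N$ into $k$ nonempty {\em groups}. Group $g$ has $n_g$ members. The objective is to maximize the {\em social welfare}
\[
\SW(x)=\sum_{i\in N} d(i,x).
\]
All mechanisms in this paper are deterministic and have two steps:
\begin{itemize}
\item[(1)] Each group $g$ selects a {\em representative} $r_g\in A$. All groups use the same rule, and the rule has no access to the agents of other groups.
\item[(2)] From the list of representatives and group sizes, the mechanism selects a {\em winner} $w$, which must belong to $R=\{r_g: g\in G\}$.
\end{itemize}
The input of the first step is of one of two kinds:
\begin{itemize}
\item In a {\em full-information} mechanism, group $g$ sees $d(i,x)$ for all $i\in g$ and $x\in A$.
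\item In an {\em ordinal} mechanism, group $g$ sees a strict ranking $\succ_i$ of $A$ for each $i \in g$, where $x\succ_i y$ only if $d(i,x)\ge d(i,y)$.
\end{itemize}
A mechanism of either kind is {\em location-aware} if both steps are additionally given $d(x,y)$ for all $x,y\in A$. This is natural when the candidate sites are public. We assume it only where we say so explicitly.

The {\em distortion} of a mechanism is the infimum of all $\rho\ge1$ such that $\SW(o)\le\rho\cdot\SW(w)$ in every instance and for every $o\in A$.

\subsection{Our Contribution}
Section~\ref{sec:full} deals with full information. Our main result is a mechanism with distortion at most $9$ for all metrics, all $m$ and $k$, and all group sizes (Theorem~\ref{thm:nine}). It is not location-aware, so it uses exactly the same information as the mechanism behind the bound of $2\min\{m,k\}-1$, and it improves on that bound whenever $\min\{m,k\}\ge6$. Necessarily, it is not group-unanimous. We then give a location-aware mechanism with distortion at most $4$ (Theorem~\ref{thm:four}). On the negative side, we prove that without location-awareness no mechanism has distortion below $2+\sqrt5\approx4.236$ for all $m$ and $k$ (Theorem~\ref{thm:lower}). This bound needs no unanimity assumption. It shows that knowing the locations of the alternatives strictly helps, even under full information. We do not determine the exact constant in either full-information setting.

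Section~\ref{sec:ordinal} deals with ordinal information. We give a location-aware mechanism with distortion at most $7$ in every metric (Theorem~\ref{thm:seven}), where the previous bound was $4\min\{m,k\}-1$. This matches the lower bound of \citet{V25} for two alternatives on a line, and hence settles the location-aware ordinal case. It also calls for a correction. The lower bound of $4\min\{m,k\}-1$ in \citep[Theorem~3.5]{V25} is stated to hold even for known locations of the alternatives, and this is not so if the groups may use these locations. We explain the discrepancy in Remark~\ref{rem:conflict}.

\subsection{Related Work}
Distortion was defined by \citet{PR06}, and its metric version by \citet{ABEPS18}. For desirable alternatives, two-step mechanisms have been analyzed with normalized utilities~\citep{FMV20} and with metric costs~\citep{AFV22,V23}, and the metric analysis was extended to randomized mechanisms by \citet{AKNPS25}. The closest work to ours is that of \citet{V25}, whose bounds are, to our knowledge, the best known for obnoxious distributed voting.

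In the centralized setting, known locations of the alternatives were used by \citet{AZ21} for desirable alternatives. For our objective, \citet{CLW20} obtained distortion $3$ from known locations and the nearest alternative of each agent, and \citet{FG22} studied aligned alternatives. Voting between the two ends of a diameter is a familiar device in obnoxious facility location~\citep{CYZ13}, and \citet{V25} uses it on the line. Our location-aware mechanisms start from this device and add a third representative.

Our lower bound combines two techniques from other areas. Lemmas of Sperner and KKM type are used to force many different outputs on nearby inputs in distributed agreement~\citep{HS99} and in deterministic rounding~\citep{VDPRV22}. The use of Ramsey's theorem to make an algorithm depend only on the relative order of names goes back at least to \citet{Yao81}.

\section{Full-information Mechanisms} \label{sec:full}
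We begin with notation that is used throughout the paper. For a group $g$ and an alternative $x$, let
\[
v_g(x)=\frac1{n_g}\sum_{i\in g}d(i,x)
\qquad\text{and}\qquad
v_g^*=\max_{y\in A}v_g(y).
\]
Averaging the triangle inequality over the members of $g$ gives
\begin{align}\label{eq:triangle}
\forall x,y\in A:\quad |v_g(x)-v_g(y)|\le d(x,y)\le v_g(x)+v_g(y).
\end{align}
We write $G_x=\{g: r_g=x\}$, and $p_x=\frac1n\sum_{g\in G_x}n_g$ for the fraction of agents that $x$ represents.

\subsection{Upper Bounds}
All our upper bounds use the same accounting. Given a target distortion $\rho\ge1$, we say that group $g$ has {\em margin} $\sigma\in\mathbb{R}$ for alternative $x$ if
\[
\forall o\in A:\quad \rho\cdot v_g(x)-v_g(o)\ge\sigma\cdot d(x,o).
\]
A group with margin $\sigma$ for $x$ also has every smaller margin for $x$.

\begin{lemma}\label{lem:margin}
Every group has margin $-1$ for every alternative. If each group $g$ has margin $\sigma_g$ for $w$ and $\sum_{g}n_g\sigma_g\ge0$, then $\SW(o)\le\rho\cdot\SW(w)$ for all $o\in A$.
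\end{lemma}

\begin{proof}
The first claim follows from \eqref{eq:triangle} and $\rho\ge1$. For the second,
\[
\rho\cdot\SW(w)-\SW(o)=\sum_{g\in G} n_g\big(\rho\cdot v_g(w)-v_g(o)\big)\ge d(w,o)\sum_{g\in G} n_g\sigma_g\ge0. \qedhere
\]
\end{proof}

Our first mechanism, {\sc Default-or-Optimal}, fixes an arbitrary alternative $a$ in advance, say the first one on the ballot. A group nominates $a$ unless some alternative is more than five times better for it, in which case it nominates its optimal alternative. The default wins if it represents at least three fifths of the agents, and otherwise any other representative wins; see Mechanism~\ref{mech:default}. The point is that the groups that turn down $a$ are all relatively close to $a$, and therefore to each other. So, even if their representatives are all different, each of these representatives is good for all of them.

\begin{algorithm}[ht]
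\caption{\sc Default-or-Optimal}
\label{mech:default}
{\bf Input:} Agent--alternative distances; a fixed alternative $a$\;
{\bf Output:} Winner $w$\;
\For{each group $g\in G$}{
  \lIf{$v_g^*\le5v_g(a)$}{$r_g\gets a$}
  \lElse{$r_g\gets$ any $x \in A$ with $v_g(x)=v_g^*$}
}
\lIf{$p_a\ge3/5$}{$w\gets a$}
\lElse{$w\gets$ any element of $R\setminus\{a\}$}
\end{algorithm}

\begin{theorem}\label{thm:nine}
The full-information mechanism {\sc Default-or-Optimal} has distortion at most $9$.
\end{theorem}

\begin{proof}
We use margins with $\rho=9$. If $v_g^*>5v_g(a)$, then $a$ is not optimal for $g$. Hence $G_a$ consists of exactly the groups with $v_g^*\le5v_g(a)$.

\medskip\noindent
{\bf Case 1: $p_a\ge3/5$.} Here $w=a$. For $g\in G_a$ and $o\in A$, we have $v_g(o)\le5v_g(a)$, so by \eqref{eq:triangle},
\[
9v_g(a)-v_g(o)=\frac23\big(v_g(a)+v_g(o)\big)+\frac53\big(5v_g(a)-v_g(o)\big)\ge\frac23\, d(a,o).
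\]
Thus the groups in $G_a$ have margin $2/3$ for $w$, and the others have margin $-1$. Since $\frac23p_a-(1-p_a)\ge0$, Lemma~\ref{lem:margin} applies.

\medskip\noindent
{\bf Case 2: $p_a<3/5$.} Let $h\notin G_a$ be a group represented by $w$, so that $v_h(w)=v_h^*$. Take any group $g\notin G_a$ and put $\delta=(v_g^*+v_h^*)/5$. By \eqref{eq:triangle}, every $x\in A$ satisfies
\[
v_g(x)\le v_g(a)+d(a,x)\le v_g(a)+v_h(a)+v_h(x)\le v_h(x)+\delta,
\]
and, symmetrically, $v_h(x)\le v_g(x)+\delta$. In particular, $v_g^*\le v_h^*+\delta$. This gives $5\delta\le2v_h^*+\delta$, that is, $\delta\le v_h^*/2$. Consequently, for every $o\in A$,
\[
9v_g(w)-v_g(o)\ge9(v_h^*-\delta)-(v_h^*+\delta)\ge3v_h^*\ge\frac32\big(v_h(w)+v_h(o)\big)\ge\frac32\, d(w,o).
\]
So every group outside $G_a$ has margin $3/2$ for $w$. Since $\frac32(1-p_a)-p_a>0$, Lemma~\ref{lem:margin} applies again.
\end{proof}

\begin{remark}
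The analysis of this mechanism is tight. On a line, put $a$ at $0$ and another alternative at $6$, with three single-agent groups at $1$ and two at $0$. Then $a$ wins with welfare $3$, whereas the optimum is $27$. \hfill$\qed$
\end{remark}

We next consider location-aware mechanisms. If all alternatives are co-located, then all of them are optimal, so we exclude this case. Let $a,b$ be two alternatives at maximum distance, and rescale so that $d(a,b)=1$. If $m=2$, set $\tau=0$. Otherwise, choose $c\notin\{a,b\}$ to maximize $\max\{d(a,c),d(b,c)\}$, let $\tau$ be this maximum, and name $a$ and $b$ so that $d(a,c)=\tau$. Ties are broken in a fixed way, so all groups compute the same $a,b,c$. All distances between alternatives are at most $1$, and
\begin{align}
&\forall o\notin\{a,b\}:\quad \max\{d(a,o),d(b,o)\}\le\tau, \label{eq:tau-ab}\\
&\forall o\in A:\quad \min\{d(a,o),d(c,o)\}\le\tau \qquad(\text{if } m\ge3). \label{eq:tau-ac}
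\end{align}
For $o=b$, inequality \eqref{eq:tau-ac} holds because $d(b,c)\le\tau$.

When $\tau\le3/4$, a vote between $a$ and $b$ will suffice. When $\tau>3/4$, we want each group to send one of three messages: it strongly favors $a$, it strongly favors $b$, or it is satisfied with both. The name $c$ is unsuitable for the third message, since a group located at $c$ may be satisfied with both $a$ and $b$, and $c$ has to win if it is the only representative. We therefore let the satisfied groups nominate $b$, and let the groups that strongly favor $b$ nominate $c$ as a {\em proxy} for $b$. For a parameter $\alpha\ge1$, the winner is
\begin{align}\label{eq:winner}
w=\begin{cases}
a & \text{if } p_b>0 \text{ and } p_a>p_c,\\
b & \text{if } p_b>0 \text{ and } p_a\le p_c,\\
a & \text{if } p_b=0 \text{ and } \alpha p_a>p_c,\\
c & \text{if } p_b=0 \text{ and } \alpha p_a\le p_c.
\end{cases}
\end{align}

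\begin{lemma}\label{lem:proxy}
Let $\rho,\alpha\ge1$ and $R\subseteq\{a,b,c\}$. Suppose that
\begin{itemize}
\item[(a)] every group in $G_a$ has margin $\alpha$ for $a$;
\item[(b)] every group in $G_b$ has margin $0$ for both $a$ and $b$;
\item[(c)] every group in $G_c$ has margin $1$ for $b$ and margin $1/\alpha$ for $c$.
\end{itemize}
Then the alternative $w$ in \eqref{eq:winner} belongs to $R$, and $\SW(o)\le\rho\cdot\SW(w)$ for all $o\in A$.
\end{lemma}

\begin{proof}
Since $p_a+p_b+p_c=1$, we have $p_w>0$ in each of the four cases, so $w\in R$. Use the margins in (a)--(c), and margin $-1$ where none is specified. The average margin for $w$, weighted by group size, is $\alpha p_a-p_c$ if $w=a$, is $p_c-p_a$ if $w=b$, and is $p_c/\alpha-p_a$ if $w=c$ (in which case $p_b=0$). It is nonnegative by \eqref{eq:winner} and $\alpha\ge1$, so Lemma~\ref{lem:margin} applies.
\end{proof}

Mechanism~\ref{mech:proxy} implements this idea with full information.

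\begin{algorithm}[ht]
\caption{\sc Diameter-with-Proxy}
\label{mech:proxy}
{\bf Input:} Agent--alternative distances; distances between alternatives, which determine $a,b,c,\tau$\;
{\bf Output:} Winner $w$\;
\For{each group $g\in G$}{
  \lIf{$\tau\le3/4$}{$r_g\gets\arg\max_{x\in\{a,b\}}v_g(x)$}
  \lElseIf{$v_g^*>4v_g(b)$}{$r_g\gets a$}
  \lElseIf{$v_g^*>4v_g(a)$}{$r_g\gets c$}
  \lElse{$r_g\gets b$}
}
\lIf{$\tau\le3/4$}{$w\gets\arg\max_{x\in\{a,b\}}p_x$}
\lElse{choose $w$ by \eqref{eq:winner} with $\alpha=4-8\tau/3$}
\end{algorithm}

\begin{theorem}\label{thm:four}
The location-aware full-information mechanism {\sc Diameter-with-Proxy} has distortion at most $4$.
\end{theorem}

\begin{proof}
We use margins with $\rho=4$. Suppose first that $\tau\le3/4$, and let $g\in G_w$. By \eqref{eq:triangle}, $v_g(w)\ge1/2$. For $o\in\{a,b\}$ we get $4v_g(w)-v_g(o)\ge3v_g(w)\ge d(w,o)$. For any other $o$ we have $d(w,o)\le3/4$, and so
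\[
4v_g(w)-v_g(o)\ge3v_g(w)-d(w,o)\ge3/4\ge d(w,o).
\]
Hence the groups in $G_w$ have margin $1$ for $w$. As $p_w\ge1/2$, Lemma~\ref{lem:margin} gives the bound.

Now let $3/4<\tau\le1$, so that $4/3\le\alpha<2$. We verify the conditions of Lemma~\ref{lem:proxy}. Condition (b) is immediate from the mechanism. Since distances between alternatives are at most $1$, an inequality $4v_g(x)-v_g^*\ge\sigma\ge0$ implies that $g$ has margin $\sigma$ for $x$.

Let $\{x,y\}=\{a,b\}$ and suppose that $v_g^*>4v_g(y)$. We claim that $4v_g(x)-v_g^*\ge\alpha$. If $v_g^*=v_g(x)$, then $1\le v_g(x)+v_g(y)\le\frac54v_g^*$, and so $4v_g(x)-v_g^*=3v_g^*\ge12/5>\alpha$. Otherwise, $v_g^*$ is attained outside $\{a,b\}$. By \eqref{eq:triangle} and \eqref{eq:tau-ab}, $v_g^*\le v_g(y)+\tau\le v_g^*/4+\tau$, that is, $v_g^*\le4\tau/3$. Therefore,
\[
4v_g(x)-v_g^*\ge4\big(1-v_g(y)\big)-v_g^*\ge4-2v_g^*\ge\alpha.
\]
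The claim gives (a) and the first half of (c).

Finally, let $g\in G_c$, so that $v_g(a)<v_g^*/4$. If $v_g^*\le8\tau/5$, then
\[
4v_g(c)-v_g^*\ge4\big(\tau-v_g(a)\big)-v_g^*\ge4\tau-2v_g^*\ge4\tau/5.
\]
If $v_g^*>8\tau/5$, then $v_g(a)+\tau<v_g^*$. Since $v_g^*\le\max\{v_g(a),v_g(c)\}+\tau$ by \eqref{eq:triangle} and \eqref{eq:tau-ac}, it follows that $v_g(c)\ge v_g^*-\tau$, and so $4v_g(c)-v_g^*\ge3v_g^*-4\tau\ge4\tau/5$. In both cases $g$ has margin $4\tau/5$ for $c$. This completes (c), because
\[
\alpha\cdot\frac{4\tau}{5}=\frac{16}{15}\Big(1+(2\tau-1)(1-\tau)\Big)>1. \qedhere
\]
\end{proof}

\subsection{Lower Bounds}
Every full-information mechanism has distortion at least $3$ on instances with two alternatives fixed at the points $0$ and $1$ of a line \citep[Theorem~2.4]{V25}. That bound therefore covers location-aware mechanisms too. For mechanisms that are not location-aware we prove a larger one, which exceeds the guarantee of Theorem~\ref{thm:four}.

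\begin{theorem}\label{thm:lower}
For every $\rho\in[1,2+\sqrt5)$ there are $m$ and $k$ such that every full-information mechanism that is not location-aware has distortion greater than $\rho$, even on instances with $m$ alternatives and $k$ single-agent groups.
\end{theorem}

The proof has three parts. We first find distance vectors that can be made to nominate any alternative of a prescribed set by an arbitrarily small perturbation. We then show that certain pairs of such vectors must be far apart, as otherwise they would fit into one instance with high distortion. Finally, we use Ramsey's theorem to find a pair that is not far apart.

We start by fixing the parameters. Choose $\gamma$ with $\max\{\rho,4\}<\gamma<2+\sqrt5$, and then $k\ge2$ with
\begin{align}\label{eq:k}
\frac{(k-1)\gamma}{k-1+\gamma}>\rho.
\end{align}
For $s\ge1$, consider the open interval $I_s=\big((\gamma-1)s-1,\ 2s+1\big)$. A number $\lambda$ lies in $I_s$ exactly when $\frac{\lambda-1}{2}<s<\frac{\lambda+1}{\gamma-1}$. For every $\lambda\in[3,\gamma]$ there is such an $s\ge1$, because
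\[
(\gamma-3)\lambda\le(\gamma-3)\gamma<\gamma+1.
\]
The last inequality is where we use $\gamma<2+\sqrt5$. By compactness, there is a finite set $\Sigma\subset[1,\infty)$ of {\em scales} such that the intervals $I_s$, $s\in\Sigma$, are nonempty and cover $[3,\gamma]$. Since $I_1\neq\varnothing$, we may assume that $1\in\Sigma$. Nonemptiness means that
\begin{align}\label{eq:scale}
\forall s\in\Sigma:\quad(\gamma-3)s<2.
\end{align}
Let $L=2k|\Sigma|+k$. The number $m$ will be chosen below as a function of $k$ and $|\Sigma|$ only. We fix a linear order on $A$.

Suppose, for contradiction, that some mechanism has distortion at most $\rho$ on instances with $m$ alternatives and $k$ single-agent groups. Such a group is described by the vector $u\in\mathbb{R}^A$ of distances of its agent; let $f(u)$ be its representative. For a set $S$ of $k$ alternatives, let $w(S)\in S$ be the winner when the list of representatives is $S$ in increasing order.

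\begin{lemma}\label{lem:realize}
Let $u_1,\dots,u_k\in\mathbb{R}_{>0}^A$ satisfy $\|u_i-u_j\|_\infty\le\min_xu_i(x)+\min_xu_j(x)$ for all $i,j$. Then there is a metric with $d(i,x)=u_i(x)$ for all $i\in[k]$ and $x\in A$.
\end{lemma}

\begin{proof}
Take the shortest-path metric of the complete bipartite graph between $[k]$ and $A$ in which edge $\{i,x\}$ has length $u_i(x)$. The hypothesis gives $u_i(x)\le u_i(y)+u_j(y)+u_j(x)$ for all $i,j,x,y$. Thus the first three edges of a walk from an agent to an alternative can be replaced by a single edge without increasing its length. Repeating this shows that every edge is a shortest path.
\end{proof}

For $s>0$ and a nonempty set $T\subseteq A$, let $Q_{s,T}$ be the set of vectors $u\in[s,\gamma s]^A$ such that $\max_xu(x)=\gamma s$ and $u(x)=s$ for all $x\notin T$.

\begin{lemma}\label{lem:kkm}
There is a vector $z_{s,T}\in Q_{s,T}$ that lies in the closure of $\{u\in Q_{s,T}: f(u)=x\}$ for every $x\in T$.
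\end{lemma}

\begin{proof}
Let $u\in Q_{s,T}$. By Lemma~\ref{lem:realize}, $k$ copies of $u$ form an instance, and its winner is $f(u)$. Hence $u(f(u))\ge\gamma s/\rho>s$.

Let $\Delta$ be the simplex of probability vectors on $A$ that are supported in $T$. Define a continuous map $\phi:\Delta\to Q_{s,T}$ by
\[
\phi(\pi)(x)=s+(\gamma-1)s\cdot\frac{\pi(x)}{\max_y\pi(y)}.
\]
For $x\in T$, let $C_x$ be the closure of $\{\pi \in \Delta: f(\phi(\pi))=x\}$. By the first paragraph, every $\pi\in\Delta$ lies in some $C_x$ with $\pi(x)>0$. The KKM lemma~\citep{KKM29} states that closed sets $(C_x)_{x\in T}$ with this property have a common point. We take $z_{s,T}$ to be the image of this point under $\phi$.
\end{proof}

We fix one such vector for every $s$ and $T$.

\begin{lemma}\label{lem:far}
Let $S\subseteq A$ have size $k$, and let $w=w(S)$. Let $T,T'\subseteq A$ satisfy $w\in T$, $w\notin T'$ and $S\setminus\{w\}\subseteq T'$. Then $\|z_{t,T}-z_{s,T'}\|_\infty\ge t+s$ whenever $0<t\le s$.
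\end{lemma}

\begin{proof}
Suppose that the distance is smaller than $t+s$, and let $\varepsilon>0$. By Lemma~\ref{lem:kkm}, there is $u_w\in Q_{t,T}$ within $\ell_\infty$-distance $\varepsilon$ of $z_{t,T}$ with $f(u_w)=w$. Likewise, for each $x\in S\setminus\{w\}$ there is $u_x\in Q_{s,T'}$ within distance $\varepsilon$ of $z_{s,T'}$ with $f(u_x)=x$. For small $\varepsilon$ and all $x,y\in S\setminus\{w\}$, we have $\|u_w-u_x\|_\infty\le t+s$ and $\|u_x-u_y\|_\infty\le2s$. By Lemma~\ref{lem:realize}, these $k$ vectors, listed in the order of $S$, form an instance. Its winner is $w$.

Since $w\notin T'$, we have $\SW(w)\le(k-1)s+\gamma t\le(k-1+\gamma)s$. An alternative $o$ with $z_{s,T'}(o)=\gamma s$ has $\SW(o)\ge(k-1)(\gamma s-\varepsilon)$. By \eqref{eq:k}, the ratio exceeds $\rho$ for small $\varepsilon$, a contradiction.
\end{proof}

Call $x\in T$ {\em low in $T$ at scale $s$} if $z_{s,T}(x)<s+2$. The {\em rank} of $x$ in $T$ is its position when $T$ is listed in increasing order. Color every nonempty $T\subseteq A$ of size at most $L$ by recording, for each $s\in\Sigma$, the set of ranks of its low elements. This uses at most $2^{L|\Sigma|}$ colors. Ramsey's theorem~\citep{Ramsey30} states that, for any $\ell$, any number of colors and any target size, every coloring of the $\ell$-subsets of a sufficiently large set is constant on the $\ell$-subsets of some set of the target size. We apply it successively for $\ell=1,\dots,L$. If $m$ is large enough, we obtain a set $H\subseteq A$ of size $(L+1)k$ such that, for all $s\in\Sigma$ and $\ell\le L$, all $\ell$-subsets of $H$ have the same set $J_{s,\ell}$ of low ranks at scale $s$. We name the elements of $H$ as $1,2,\dots,(L+1)k$ in increasing order.

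\begin{lemma}\label{lem:few}
For all $s\in\Sigma$ and $\ell\le L$, we have $|J_{s,\ell}|<k$.
\end{lemma}

\begin{proof}
Otherwise, $T=\{2,4,\dots,2\ell\}$ contains a set $S$ of $k$ elements that are low at scale $s$. Let $w=w(S)$, and obtain $T'\subseteq H$ from $T$ by replacing $w$ with $w+1$. The rank of $w+1$ in $T'$ equals that of $w$ in $T$, and all other ranks are unchanged. Recall that $z_{s,T}$ equals $s$ outside $T$, and $z_{s,T'}$ equals $s$ outside $T'$. Hence, for every $x\in A$, the values $z_{s,T}(x)$ and $z_{s,T'}(x)$ either both lie in $[s,s+2)$ or both lie in $[s+2,\gamma s]$. In the first case they differ by less than $2\le2s$. In the second they differ by at most $(\gamma-1)s-2$, which is less than $2s$ by \eqref{eq:scale}. This contradicts Lemma~\ref{lem:far} with $t=s$.
\end{proof}

The final contradiction comes from comparing scale $1$ with a suitably chosen scale $s$.

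\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $T=\{k,2k,\dots,Lk\}$ and $z=z_{1,T}$. By Lemma~\ref{lem:few}, at least $L-k=2k|\Sigma|$ elements $x\in T$ have $z(x)\in[3,\gamma]$. So there is $s\in\Sigma$ for which
\[
P=\{x\in T: z(x)\in I_s\}
\]
has at least $2k$ elements. Let $U=\{x\in T: z(x)\ge2s+1\}$, which is disjoint from $P$. Choose a set $S\subseteq P$ of size $k$, and let $w=w(S)$.

We now construct $T'$. Put $\ell=|U|+2k-1\le L$ and $j=|J_{s,\ell}|$. By Lemma~\ref{lem:few}, $j\le k-1$. Let $B$ consist of $U$, of $S\setminus\{w\}$, and of $k-j$ elements of $P\setminus S$. Then $|B|=\ell-j$. There are at least $k-1$ elements of $H\setminus T$ before the first element of $B$, between any two of its elements, and after its last element. We can therefore choose a set $F\subseteq H\setminus T$ of size $j$ whose elements occupy exactly the ranks $J_{s,\ell}$ in $T'=B\cup F$. Thus the low elements of $T'$ at scale $s$ are precisely those of $F$. Moreover, $w\in T\setminus T'$ and $S\setminus\{w\}\subseteq T'$.

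Let $z'=z_{s,T'}$. We check that $|z(x)-z'(x)|<1+s$ for every $x\in A$.
\begin{itemize}
\item If $x\in P$, this follows from $(\gamma-1)s-1<z(x)<2s+1$ and $s\le z'(x)\le\gamma s$.
\item If $x\in U$, then $z(x)\in[2s+1,\gamma]$. Also $z'(x)\in[s+2,\gamma s]$, because $x\in B$. By \eqref{eq:scale}, $z'(x)-z(x)\le(\gamma-2)s-1<1+s$. Since $\gamma<5$ and $s\ge1$, we also have $z(x)-z'(x)\le\gamma-s-2<1+s$.
\item If $x\in F$, then $z(x)=1$ and $1\le z'(x)<s+2$.
\item Otherwise $x\notin T'$ and $x\notin U$, so $z'(x)=s$ and $1\le z(x)<2s+1$.
\end{itemize}
This contradicts Lemma~\ref{lem:far} with $t=1$.
\end{proof}

\section{Ordinal Mechanisms} \label{sec:ordinal}
In this section the groups see only rankings, and the mechanisms are location-aware. We keep the alternatives $a,b,c$, the number $\tau$, and the normalization $d(a,b)=1$ from Section~\ref{sec:full}.

\subsection{Upper Bounds}
A group can no longer compute $v_g$, but it can certify margins from pairwise comparisons. Let $q_g(x,y)$ be the fraction of agents $i\in g$ with $x\succ_iy$, so that $q_g(x,y)+q_g(y,x)=1$ for $x\ne y$. All margins in this section refer to $\rho=7$.

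\begin{lemma}\label{lem:ordinal}
Let $g$ be a group, and let $\bar\tau=\max\{\tau,3/4\}$.
\begin{itemize}
\item[(i)] If $\{x,y\}=\{a,b\}$, then $g$ has margin $\frac{3}{\bar\tau}\,q_g(x,y)-1$ for $x$.
\item[(ii)] If $m\ge3$ and $\{x,y\}=\{a,c\}$, then $g$ has margin $(1+2\tau)\,q_g(x,y)-1$ for $x$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix $o\in A$, and write $q=q_g(x,y)$ and $\mu=\min\{d(x,o),d(y,o)\}$. An agent $i$ with $x\succ_iy$ has $d(i,x)\ge d(x,y)/2$ and $d(i,o)\le d(i,x)+\mu$. For such an agent, $7d(i,x)-d(i,o)\ge3d(x,y)-\mu$. For every other agent, $7d(i,x)-d(i,o)\ge-d(x,o)$. Averaging over $g$, we obtain
\begin{align}\label{eq:ordinal}
7v_g(x)-v_g(o)\ge q\big(3d(x,y)-\mu\big)-(1-q)\,d(x,o).
\end{align}

For (i), we have $d(x,y)=1$, and by \eqref{eq:ordinal} it suffices to show that $3-\mu\ge(3/\bar\tau-1)\,d(x,o)$. If $o\in\{a,b\}$, then the left side equals $3$, and the right side is at most $3$ because $\bar\tau\ge3/4$. Otherwise, $\mu\le d(x,o)\le\bar\tau$ by \eqref{eq:tau-ab}. Then the left side is at least $3-\bar\tau$ and the right side is at most $3-\bar\tau$.

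For (ii), we have $d(x,y)=\tau$, and $\mu\le\tau$ by \eqref{eq:tau-ac}. Hence $3d(x,y)-\mu\ge2\tau\ge2\tau\, d(x,o)$, and the claim follows from \eqref{eq:ordinal}.
\end{proof}

Mechanism~\ref{mech:ordinal} has the same form as {\sc Diameter-with-Proxy}. For $\tau>3/4$, a group now regards $a$ or $b$ as unsatisfactory when Lemma~\ref{lem:ordinal} fails to certify margin $0$ for it.

\begin{algorithm}[ht]
\caption{\sc Ordinal-Diameter-with-Proxy}
\label{mech:ordinal}
{\bf Input:} Rankings of the agents; distances between alternatives, which determine $a,b,c,\tau$\;
{\bf Output:} Winner $w$\;
\For{each group $g\in G$}{
  \lIf{$\tau\le3/4$}{$r_g\gets a$ if $q_g(a,b)\ge1/2$, and $r_g\gets b$ otherwise}
  \lElseIf{$q_g(b,a)<\tau/3$}{$r_g\gets a$}
  \lElseIf{$q_g(a,b)<\tau/3$ and $q_g(a,c)<1/(1+2\tau)$}{$r_g\gets c$}
  \lElse{$r_g\gets b$}
}
\lIf{$\tau\le3/4$}{$w\gets\arg\max_{x\in\{a,b\}}p_x$}
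\lElse{choose $w$ by \eqref{eq:winner} with $\alpha=3/\tau-2$}
\end{algorithm}

\begin{theorem}\label{thm:seven}
The location-aware ordinal mechanism {\sc Ordinal-Diameter-with-Proxy} has distortion at most $7$.
\end{theorem}

\begin{proof}
Suppose first that $\tau\le3/4$. In each group of $G_w$, at least half of the agents rank $w$ above the other element of $\{a,b\}$. By Lemma~\ref{lem:ordinal}(i), these groups have margin $4\cdot\frac12-1=1$ for $w$. As $p_w\ge1/2$, Lemma~\ref{lem:margin} gives the bound.

Now let $3/4<\tau\le1$, so that $\bar\tau=\tau$ and $\alpha\ge1$. We verify the conditions of Lemma~\ref{lem:proxy} using Lemma~\ref{lem:ordinal}.
\begin{itemize}
\item[(a)] A group $g\in G_a$ has $q_g(a,b)>1-\tau/3$. So it has margin $\frac3\tau(1-\frac\tau3)-1=\alpha$ for $a$.
\item[(b)] A group $g\in G_b$ has $q_g(b,a)\ge\tau/3$, and hence margin $0$ for $b$. It also has $q_g(a,b)\ge\tau/3$ or $q_g(a,c)\ge1/(1+2\tau)$. Either inequality gives margin $0$ for $a$.
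\item[(c)] A group $g\in G_c$ has $q_g(b,a)>1-\tau/3$, and hence margin $\alpha\ge1$ for $b$. It also has $q_g(c,a)>2\tau/(1+2\tau)$, and hence margin $2\tau-1$ for $c$. This is at least $1/\alpha$, because
\[
\alpha(2\tau-1)-1=\frac{(4\tau-3)(1-\tau)}{\tau}\ge0.
\]
\end{itemize}
The theorem now follows from Lemma~\ref{lem:proxy}.
\end{proof}

\subsection{Lower Bounds}
The matching lower bound is known. We include a short proof to make explicit that it covers location-aware mechanisms with an arbitrary second step.

\begin{theorem}[{\citealp[Theorem~3.6]{V25}}]\label{thm:seven-lower}
With two alternatives at the known points $0$ and $1$ of a line, no ordinal mechanism has distortion below $7$.
\end{theorem}

\begin{proof}
Call the alternatives $a$ and $b$, and fix a group size $\lambda$. A group has {\em type} $j$ if its first $j$ members prefer $a$ and the others prefer $b$. If the distortion is finite, then type $0$ is represented by $b$ and type $\lambda$ by $a$. So there is $j<\lambda$ such that type $j$ is represented by $b$ and type $j+1$ by $a$.

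Consider $\lambda-j$ groups represented by $a$, followed by $j+1$ groups represented by $b$. If $a$ wins, let these groups have types $j+1$ and $0$, respectively. If $b$ wins, let them have types $\lambda$ and $j$. In both cases, the fraction of agents who prefer the winner is
\[
q=\frac{(\lambda-j)(j+1)}{\lambda(\lambda+1)}\le\frac{\lambda+1}{4\lambda}.
\]
Place these agents at $1/2$ and all other agents at the winner. The ratio of the two welfares is $2/q-1\ge8\lambda/(\lambda+1)-1$, which tends to $7$ as $\lambda$ grows.
\end{proof}

\begin{corollary}
Over all metrics and all $n$, $m$ and $k$, the optimal distortion of location-aware ordinal mechanisms is exactly $7$.
\end{corollary}

\begin{remark}\label{rem:conflict}
Theorem~3.5 of \citet{V25} states a lower bound of $4\min\{m,k\}-1$ for ordinal mechanisms with $m\ge3$, including those that know the locations of the alternatives. Its proof relies on Lemma~3.4 of that paper, according to which a representative must be ranked first by some member of its group. That lemma is proved by choosing the locations of the alternatives after the representative has been fixed. This is not possible when the first step depends on the locations, and Mechanism~\ref{mech:ordinal} may indeed nominate an alternative that nobody ranks first. Theorem~\ref{thm:seven} thus shows that the linear bound does not extend to location-aware mechanisms. It does not affect that bound for mechanisms whose first step sees only rankings. \hfill$\qed$
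\end{remark}

\section{Conclusion}
We showed that deterministic two-step mechanisms for obnoxious voting can achieve constant distortion in general metrics, provided that the groups know either the distances of their own members, or their members' rankings together with the distances between the alternatives. For location-aware ordinal mechanisms the optimal distortion is $7$. For full-information mechanisms two gaps remain: the optimal distortion lies in $[2+\sqrt5,9]$ without location-awareness, and in $[3,4]$ with it. Since our lower bound uses a very large number of alternatives, it would also be useful to understand how quickly the optimal distortion grows with $m$. Finally, all our mechanisms use the name of a representative as a message about the whole group, and this may be helpful for other distributed social choice problems as well.

\end{document}
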